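# Moment Theorems for the Dynamics of Stochastic Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean vector field of a stochastic approximation algorithm does not determine its almost sure behavior. We find how much more must be known about the noise. For nondegenerate noise and steps $n^{-\alpha}$, $0<\alpha\le1$, the answer is the moments up to order $\lfloor1/\alpha\rfloor+1$, and no fewer. No assumption is made on the dynamics of the mean flow, and the noise may be discrete. For additive noise and regular steps $\gamma_n$, we prove that $p$ moments suffice for all vector fields if and only if $\sum\gamma_n^p/\log n<\infty$.

## 1 Introduction

Consider a recursion in $\mathbb R^m$,

$$x_{n+1}-x_n=\gamma_{n+1}V_{n+1},\qquad V_{n+1}=F(x_n)+U_{n+1},\tag{1}$$

with decreasing steps and martingale difference noise. Benaïm (1999) describes what can be read from the flow of $F$. Limit sets are internally chain transitive (his Theorem 5.7), and limiting occupation measures are invariant (Theorem 10.1). For steps of order $1/n$, a condition on the expansion rate makes the path asymptotic to an orbit (Theorem 8.9). His Example 8.1 shows that, with slower steps, the path can behave as no orbit does.

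The field $F$ is just the first conditional moment of $V_{n+1}$. This suggests a question:

*How many conditional moments does it take to determine the almost sure dynamics?*

The central limit theorem suggests two. On the other hand, an unstable flow has unlimited time to magnify any discrepancy, which suggests that no finite number is enough.

For $\gamma_n=n^{-\alpha}$ the right number is $\lfloor1/\alpha\rfloor+1$. Two nondegenerate algorithms that share this many moments, started together at a late time, can be coupled so that with high probability they shadow each other forever. With one moment fewer, there is a flow on a torus for which every coupling fails almost surely. For additive noise we obtain an exact criterion: $p$ moments suffice if and only if

$$\sum_{n\ge2}\frac{\gamma_n^p}{\log n}<\infty .$$

The logarithm is the time a smooth flow needs to bring a fluctuation up to macroscopic size.

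The closest earlier results that we know compare an algorithm with a diffusion, either on a bounded interval of ODE time or under a stability assumption. Fontaine, De Bortoli and Durmus (2021) and Keslin and Wu (2026) give strong approximations on a finite horizon. Feng et al. (2020) give a weak approximation, uniform in time, under convexity. For noise with a smooth density, Konakov, Mammen and Woerner (2014) compare a subsampled Markov chain with a diffusion in total variation. Konakov and Mammen (2023) do so for Robbins–Monro algorithms with $1/2<\alpha\le1$; see also Konakov, Kucher and Mammen (2026). The idea of coupling on a coarse grid comes from this line of work. Shadowing by orbits was extended by Benaïm (2016) under a spectral condition. Here the horizon is infinite, the flow is arbitrary, no density is assumed, and the whole range $0<\alpha\le1$ is covered.

### 1.1 Outline of Contents

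Section 2 states the results.

Section 3 shows that matching moments gives closeness in Hellinger distance after smoothing.

Section 4 treats state dependent noise. It uses Lindeberg's replacement method, as does the four moment theorem of Tao and Vu (2011), and shifts of the path in the manner of Bismut (1984). An argument with two replicas shows that the errors add in squares, as they do for product measures (Kakutani, 1948).

Section 5 gains the logarithm for additive noise.

Section 6 proves necessity with a noisy heteroclinic network. For the way such networks turn small noise into macroscopic choices, see Bakhtin (2011).

Section 7 gives an application to nonconvergence.

## 2 Moment Fields and Asymptotic Events

### 2.1 Notation and Assumptions

Throughout, $\{\gamma_n\}$ is positive and nonincreasing, and for some $K,\alpha_0>0$

$$\gamma_{n+1}^{-1}-\gamma_n^{-1}\le K,\qquad \gamma_n\le Kn^{-\alpha_0}.\tag{2}$$

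Put $\tau_n=\sum_{i\le n}\gamma_i$. Then $\gamma_n\ge c/n$, $\log(1/\gamma_n)\asymp\log n$ for large $n$, and for some $K_1$

$$\max(\gamma_i/\gamma_j,\ j/i)\le e^{K_1(\tau_j-\tau_i)}\qquad(1\le i\le j).\tag{3}$$

Constants $c,C>0$ never depend on the initial time or state. We write $C_b^\infty$ for the smooth maps that are bounded together with each derivative.

Let $\mathcal C_p$ be the convex set of moment vectors $(\int v^\beta d\nu)_{1\le|\beta|\le p}$ of probability laws $\nu$ on $\mathbb R^m$. A law is *nondegenerate at order $p$* if its moment vector is interior to $\mathcal C_p$. Equivalently, every nonzero nonnegative polynomial of degree at most $p$ has positive integral. For $p=2,3$ this says that the covariance is invertible. For every $p$ it allows finitely supported laws.

A *moment field of order $p$* is a $C_b^\infty$ map $M=(M_\beta)_{1\le|\beta|\le p}$ from $\mathbb R^m$ into a compact subset of the interior of $\mathcal C_p$. An *$M$-algorithm* is an adapted process (1) with

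$$E(V_{n+1}^\beta\mid\mathcal F_n)=M_\beta(x_n)\quad(1\le|\beta|\le p),\qquad E(|V_{n+1}|^{2p}\mid\mathcal F_n)\le K.$$

Its mean field is $F=(M_\beta)_{|\beta|=1}$. In all other respects the noise may depend on the past arbitrarily.

Two sequences are *asymptotic* if their difference tends to zero. An *asymptotic event* is a Borel set of sequences that is saturated for this relation. Borel statements about convergence, limit sets or limiting occupation measures are examples.

### 2.2 The Moment Theorems

**Theorem 2.1** *Let $p\ge2$, let $M$ be a moment field of order $p$, and assume $\sum\gamma_n^p<\infty$. Any two $M$-algorithms started at time $n_0$ from the same point can be coupled so that*

$$P\big(|x_n-x_n'|\le C\sqrt{\gamma_n}\log n\ \text{ for all }n>n_0\big)\ge1-C\Big(\sum_{n>n_0}\gamma_n^p\Big)^{1/2}.$$

We call the noise *additive* if the $U_n$ are i.i.d. and centered.

**Theorem 2.2** *Let $p\ge2$ and $F\in C_b^\infty$, and assume $\sum\gamma_n^p/\log n<\infty$. Consider two additive noises that are nondegenerate at order $p+1$, have finite moments of order $2p+2$, and have the same moments up to order $p$. The two algorithms, started at time $n_0$ from the same point, can be coupled so that*

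$$P\big(|x_n-x_n'|\le\gamma_n^{1/4}\ \text{ for all }n>n_0\big)\ge1-C\Big(\gamma_{n_0}^{p-1}+\sum_{n>n_0}\frac{\gamma_n^p}{\log n}\Big)^{1/2}.$$

**Theorem 2.3** *Let $p\ge1$ and assume $\sum\gamma_n^p/\log n=\infty$. There exist*

(i) *a smooth vector field on $\mathbb R^{p+3}$, $2\pi$-periodic in each variable,*

(ii) *two additive noises with positive densities on $[-1,1]^{p+3}$ and the same moments up to order $p$,*

(iii) *an asymptotic event $A$,*

*such that $P(x\in A)=1$ and $P(x'\in A)=0$ for all initial times and states. In particular, $P(|x_n-x_n'|\to0)=0$ under every coupling.*

**Corollary 2.4** *In the setting of Theorem 2.1 or 2.2, suppose $x'$ is a Markov chain. An asymptotic event that is almost sure for $x'$ from every initial time and state is almost sure for $x$.*

**Proof** Given its past up to time $n$, the process $x$ is an algorithm of the same kind started at $(n,x_n)$. Hence the event has conditional probability at least $1-o(1)$, with a deterministic $o(1)$. Let $n\to\infty$. **QED**

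**Remark 2.5** For $\gamma_n=n^{-\alpha}$, Theorem 2.1 applies when $p>1/\alpha$ and Theorem 2.3 when $p\le1/\alpha$. Steps of order $(n\log n)^{-1/p}$ are covered by Theorem 2.2 only. Thus, for additive noise, the covariance suffices even for some steps that are not square summable. For general $M$-algorithms we do not decide the logarithmic gap between Theorems 2.1 and 2.3.

By enlarging $C$, we may assume in the proofs of Theorems 2.1 and 2.2 that $n_0$ is large.

## 3 Smooth Noise and Hellinger Distance

Write $H(\lambda,\lambda')^2=\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2$. The metric $H$ decreases under measurable maps and dominates $\sup_B|\lambda(B)-\lambda'(B)|$. Its square is jointly convex and is at most twice that supremum. The identity $a-b=2\sqrt b(\sqrt a-\sqrt b)+(\sqrt a-\sqrt b)^2$ gives

$$|\lambda(f)-\lambda'(f)|\le2H(\lambda,\lambda')\,\lambda'(f^2)^{1/2}+H(\lambda,\lambda')^2\qquad(|f|\le1).\tag{4}$$

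Let $\varphi$ be the probability density proportional to $\exp(-\sqrt{1+|v|^2})$.

**Lemma 3.1**

(i) *Every interior point of $\mathcal C_p$ is the moment vector of a finitely supported law.*

(ii) *For every moment field $M$ there are densities $\rho(x,\cdot)$ with moments $M(x)$ and uniformly exponential tails, such that every derivative of positive order of $\log\rho(x,v)$ is bounded.*

**Proof** A dense convex subset of $\mathcal C_p$ contains its interior. This gives (i). The same argument applies to the moment vectors of finite mixtures of translates and dilates of $\varphi$.

So the closure of the range of $M$ lies in the interior of a polytope spanned by the moment vectors $e_1,\dots,e_r$ of such mixtures $\rho_1,\dots,\rho_r$. Take probability weights $t_j$ proportional to $\exp\langle\zeta,e_j\rangle$. The mean map $\zeta\mapsto\sum t_je_j$ of this exponential family is a diffeomorphism onto the interior of the polytope.

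Hence $M(x)=\sum t_j(x)e_j$, with $t_j\in C_b^\infty$ bounded away from zero. Put $\rho(x,v)=\sum t_j(x)\rho_j(v)$. Each derivative of $\rho$ is bounded by a constant times $\rho$. **QED**

**Lemma 3.2** *Let $(\mathcal H_i)$ be a finite filtration on a space with probability $P$. For $u$ in the unit ball of $\mathbb R^m$, let $\ell_i(u)>0$ be $\mathcal H_i$-measurable and smooth in $u$. Assume*

(i) *$\ell_i(0)=1$ and $E(\ell_i(u)\mid\mathcal H_{i-1})=1$;*

(ii) *$|\partial_u^\beta\log\ell_i(u)|\le\epsilon_i$ for $1\le|\beta|\le p+1$, where the $\epsilon_i$ are deterministic and $\sum\epsilon_i^2\le B$.*

*Put $L(u)=\prod_i\ell_i(u)$ and $P_u=L(u)P$. Let $\nu,\nu'$ be laws on the unit ball whose moments up to order $p$ differ by at most $\delta$, and whose absolute moments of order $p+1$ are at most $\delta$. Then*

$$H\Big(\int P_u\,d\nu,\int P_u\,d\nu'\Big)\le C(B,p,m)\,\delta.$$

**Proof** We have $\ell_i^{\pm1}\le C$ and $|\partial^\beta(\ell_i-1)|\le C\epsilon_i$ for $0\le|\beta|\le p+1$. Let $Z_i$ be the vector of all derivatives of order $0,\dots,p+1$ of $\prod_{j\le i}\ell_j$ at $u$. By Leibniz's rule, $Z_i$ is a martingale and $|Z_i-Z_{i-1}|\le C\epsilon_i|Z_{i-1}|$. Therefore

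$$E|Z_i|^4\le(1+C\epsilon_i^2)E|Z_{i-1}|^4.$$

Likewise $E(\ell_i^{-2}\mid\mathcal H_{i-1})\le1+C\epsilon_i^2$. It follows that $\|\partial^\beta L(u)\|_4\le C$ and $\|1/L(u)\|_2\le C$.

Let $f=\int L\,d\nu$ and $f'=\int L\,d\nu'$. Taylor's formula at $0$ gives $\|f-f'\|_4\le C\delta$, and Jensen's inequality gives $\|1/f\|_2\le C$. Finally,

$$H^2\le E[(f-f')^2/f]\le\|f-f'\|_4^2\,\|1/f\|_2.$$

**QED**

## 4 State Dependent Noise: Proof of Theorem 2.1

The laws of $x_n$ and $x_n'$ may be mutually singular for every $n>n_0$. We therefore compare blurred observations of each algorithm with those of the *reference chain* $z$, whose normalized increment at state $y$ has density $\rho(y,\cdot)$.

### 4.1 Blocks and Truncation

Define

$$g_k=\gamma_{n_k+1},\qquad N_k=\lceil1/g_k\rceil,\qquad n_{k+1}=n_k+N_k,\qquad s_k=g_k\sqrt{N_k}.$$

Block $k$ consists of the steps $n_k<n\le n_{k+1}$. By (2), $\gamma_n\asymp1/N_k$ on blocks $k$ and $k+1$. Hence

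$$\varepsilon^2:=\sum_kN_k^{1-p}\le C\sum_{n>n_0}\gamma_n^p .$$

In block $k$, truncating $V$ means replacing it by $V1_{\{|V|^2\le N_k\}}$. Follow the algorithm until the first step that truncation would alter. Truncate that step, and afterwards use truncated draws from $\rho$. By Markov's inequality, the path is changed with probability at most $K\varepsilon^2$.

We keep the name $x$ for the new process. In block $k$ it satisfies $|V_n|^2\le N_k$ and, for $1\le|\beta|\le p$,

$$E(|V_n|^{p+1}\mid\mathcal F_{n-1})\le C,\qquad|E(V_n^\beta\mid\mathcal F_{n-1})-M_\beta(x_{n-1})|\le CN_k^{(|\beta|-p-1)/2}.\tag{5}$$

Truncated draws from $\rho$ satisfy the same bounds.

The *observations* of $x$ are $O_{k+1}=x_{n_{k+1}}+s_k\eta_{k+1}$, where the $\eta_k$ have density $\varphi$ and are independent of each other and of everything else. The reference chain is observed in the same way.

### 4.2 One Block

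Fix $k$. For $n_k\le n\le n_{k+1}$, define a law $Q_n(y)$ as follows. Run the reference chain from $z_n=y$ to time $n_{k+1}$, and take its observation $O$. From $z_{n_{k+1}}$ run two conditionally independent continuations to time $n_{k+2}$, ending at $z'$ and $z''$. Then $Q_n(y)$ is the law of $(O,z',z'')$. Put

$$\lambda=Q_{n_k}(x_{n_k}),\qquad\tilde\lambda=E\big(Q_{n_{k+1}}(x_{n_{k+1}})\mid\mathcal F_{n_k}\big).$$

**Lemma 4.1** $H(\lambda,\tilde\lambda)\le h_k:=CN_k^{(1-p)/2}$.

**Proof** Write $N=N_k$ and $s=s_k\asymp N^{-1/2}$. Fix $n>n_k$ and $y$. Let $P$ be the joint law of all the variables used to construct $Q_n(y)$. Set $w_i=1$ for $i\le n_{k+1}$, and $w_i=(n_{k+2}-i)/N_{k+1}$ afterwards.

Start the construction from $y+su$ instead, and subtract $w_isu$ from each state at time $i$, on both branches. This leaves $(O,z',z'')$ unchanged. The resulting law $P_u$ has a density with respect to $P$, with one factor

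$$\frac{\rho\big(z_i+w_isu,\ v_i+(w_{i+1}-w_i)su/\gamma_{i+1}\big)}{\rho(z_i,v_i)},\qquad v_i=\frac{z_{i+1}-z_i}{\gamma_{i+1}},$$

for each transition. There is one further factor $\varphi(\eta-u)/\varphi(\eta)$, where $\eta=(O-z_{n_{k+1}})/s$.

Taken in the order in which the variables are drawn, these factors have conditional mean one. The at most $CN$ transition factors satisfy Lemma 3.2(ii) with $\epsilon_i=CN^{-1/2}$, and the remaining factor does so with $\epsilon_i=C$. So the lemma applies with $B$ bounded, and $Q_n(y+su)$ is an image of $P_u$.

Take $y=x_{n-1}$. We have

$$Q_{n-1}(y)=\int Q_n(y+\gamma_nv)\rho(y,v)\,dv.$$

Truncating $v$ moves this law by at most $Ce^{-c\sqrt N}$ in $H$. Now apply Lemma 3.2 to the law of $\gamma_nv/s$ and the conditional law of $\gamma_nV_n/s$. Since $\gamma_n/s\le N^{-1/2}$, both live on the unit ball, and (5) gives

$$H\big(Q_{n-1}(x_{n-1}),\,E(Q_n(x_n)\mid\mathcal F_{n-1})\big)\le CN^{-(p+1)/2}.$$

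By convexity, this bound persists after conditioning both laws on $\mathcal F_{n_k}$. Sum over the $N$ steps. **QED**

### 4.3 Adding the Errors in Squares

**Lemma 4.2** *The laws of the whole observation sequences of $x$ and of $z$, started from the same point, differ by at most $C\varepsilon$ in total variation.*

**Proof** It suffices to consider a function $f(O_1,\dots,O_l)$ with values in $[0,1]$. Let $u_k(o_1,\dots,o_k,y)$ be the mean of $f$ when the first $k$ observations are prescribed and the reference chain is run from $y$ at time $n_k$. Put

$$W_k=u_k(O_1,\dots,O_k,x_{n_k}),\qquad\mathcal G_k=\mathcal F_{n_k}\vee\sigma(\eta_1,\dots,\eta_k).$$

We must bound $|EW_l-W_0|$. Set

$$D_k=E(W_{k+1}-W_k\mid\mathcal G_k),\qquad\tilde v_k=E((W_{k+1}-W_k)^2\mid\mathcal G_k).$$

Let $v_k$ be the variance of $u_{k+1}$ when $O_1,\dots,O_k$ are frozen and the *reference* chain is run from $x_{n_k}$ through block $k$ and observed. Note that $v_l=0$.

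Given $\mathcal G_k$, define

$$\psi(o,y)=\int u_{k+2}(O_1,\dots,O_k,o,y+s_{k+1}\eta,y)\,\varphi(\eta)\,d\eta-W_k,$$

and let $Y'=\psi(O,z')$ and $Y''=\psi(O,z'')$. Both are bounded by $1$. Given $O$ and the state at time $n_{k+1}$, they are i.i.d. Their mean is $u_{k+1}-W_k$, and their variance is at most the corresponding value of $v_{k+1}$. Hence

$$\lambda(Y')=0,\quad\tilde\lambda(Y')=D_k,\quad\lambda(Y'Y'')=v_k,\quad\tilde\lambda(Y'Y'')=\tilde v_k,$$

$$\tilde\lambda(Y'^2)\le e_k:=\tilde v_k+E(v_{k+1}\mid\mathcal G_k).$$

Apply (4) to $Y'$ and to $Y'Y''$. With $r_k=2h_k\sqrt{e_k}+h_k^2$, this gives

$$|D_k|\le r_k,\qquad v_k\le\tilde v_k+r_k.$$

Let $R=\sum_{k<l}Er_k$. Then

$$\sum_{k<l}E\tilde v_k=EW_l^2-W_0^2-2\sum_{k<l}E(W_kD_k)\le1+2R,$$

so that $\sum_{k<l}Ee_k\le2+5R$.

Put $h^2=\sum h_k^2\le C\varepsilon^2$, which we may assume is at most $1$. The Cauchy–Schwarz inequality gives $R\le2h\sqrt{2+5R}+h^2$, whence $R\le Ch$. Since $|EW_l-W_0|\le R$, the lemma follows. **QED**

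We now prove Theorem 2.1. By Lemma 4.2, the observation sequences of the two truncated algorithms can be made equal with probability at least $1-C\varepsilon$. Draw the paths from their conditional laws given the observations.

In block $k$, the martingale part of $\sum\gamma_nV_n$ has increments at most $2s_k$ and total conditional variance at most $Cs_k^2$. By (5), the accumulated bias is at most $Cs_k$. Apply Freedman's (1975) inequality and Gronwall's lemma. Outside an event of probability $CN_k^{-p}$, the path stays within $Cs_k\log N_k$ of the noiseless Euler scheme started at $x_{n_k}$, and $|\eta_{k+1}|\le C\log N_k$.

Over one block, the Euler scheme is $C$-Lipschitz in its starting point. So when the observations agree and no exceptional event occurs, $|x_n-x_n'|\le Cs_k\log N_k$ on block $k$, for every $k$. The exceptional events and the truncations have total probability at most $C\varepsilon^2$. **QED**

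## 5 Additive Noise: Proof of Theorem 2.2

A block of logarithmic duration turns out to cost no more than a block of unit duration. The reason is that the endpoint has only $m$ coordinates in which to record the noise.

### 5.1 Reduction and Long Blocks

Let $\eta$ have density $\varphi$ and be independent of a random vector $\xi$. The moments of $\xi+\sigma\eta$ are obtained from those of $\xi$ by an invertible triangular affine map, which tends to the identity as $\sigma\to0$.

By Lemma 3.1(i), for a small $\sigma>0$ there are therefore finitely supported $\xi,\xi'$ such that $\xi+\sigma\eta$ matches $U$, and $\xi'+\sigma\eta$ matches $U'$, up to order $p+1$. By triangularity, $\xi$ and $\xi'$ have the same moments up to order $p$.

Since $\gamma_n^{p+1}\le C\gamma_n^p/\log n$, Theorem 2.1 applies at order $p+1$. After gluing couplings, it suffices to treat the noises $\xi+\sigma\eta$ and $\xi'+\sigma\eta$, with tolerance $\gamma_n^{1/4}/3$.

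Fix $\kappa>0$ with $2\kappa\sup\|DF\|\le1/20$. Define new blocks as follows. Put $g_k=\gamma_{n_k+1}$ and $T_k=\kappa\log(1/g_k)$. Let $N_k$ be the largest $N\le\lceil T_k/g_k\rceil$ with $\gamma_{n_k+N}\ge g_k/2$, and let $n_{k+1}=n_k+N_k$. By (2),

$$c/g_k\le N_k\le2T_k/g_k.$$

If $N_k=\lceil T_k/g_k\rceil$, then $g_k^{p-1}$ is at most $C$ times the sum of $\gamma_n^p/\log n$ over the block. Otherwise $g_{k+1}<g_k/2$, and such blocks contribute a geometric series. Hence

$$\sum_kg_k^{p-1}\le C\Big(\gamma_{n_0}^{p-1}+\sum_{n>n_0}\frac{\gamma_n^p}{\log n}\Big).\tag{6}$$

### 5.2 One Long Block

**Lemma 5.1** *Start both algorithms from a point $y$ at time $n_k$. Then*

(i) *outside probability $Cg_k^p$, each stays within $g_k^{1/3}$ of the noiseless Euler scheme throughout block $k$;*

(ii) *their laws at time $n_{k+1}$ are at Hellinger distance at most $Cg_k^{(p-1)/2}$.*

**Proof** Drop the index $k$ and number the steps $1,\dots,N$. Let $\bar z_i$ be the Euler scheme and put $r=g^{1/3}$. By the choice of $\kappa$, Gronwall factors over the block are at most $g^{-1/20}$.

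By Burkholder's inequality, $\max_j|\sum_{i\le j}\gamma_iU_i|$ has $L^q$ norm $O(\sqrt{gT})$ for every $q$. So it is at most $g^{2/5}$ outside probability $Cg^p$. This proves (i).

*Step 1: localization.* At step $i$, replace $F$ by

$$F_i(z)=F(\bar z_{i-1})+DF(\bar z_{i-1})(z-\bar z_{i-1})+R_i(z).$$

Here $R_i$ is the Taylor remainder multiplied by a smooth cutoff at scale $r$, equal to $1$ on the ball $B(\bar z_{i-1},r)$. Thus $\|D^jR_i\|\le C_jr^{2-j}$ for $j\ge1$. By (i), the replacement moves each terminal law by at most $Cg^{p/2}$ in $H$.

*Step 2: the influence of a step.* Put

$$J_i=I+\gamma_iDF(\bar z_{i-1}),\qquad B_i=\gamma_iJ_N\cdots J_{i+1},$$

$$\Sigma=\sum_iB_iB_i^T,\qquad l_i=\operatorname{tr}(B_i^T\Sigma^{-1}B_i).$$

Then $\sum l_i=m$.

For each $n$, at least $c/g$ indices $i$ in the block satisfy $|i-n|\le1/g$. For these, $B_n=B_iG$ with $\|G\|\le C$, so $B_nB_n^T\le CB_iB_i^T$. Summing gives $B_nB_n^T\le Cg\Sigma$, and hence $l_n\le Cg$. With $\delta_n^2=l_n+1/N$, we obtain

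$$\delta_n^2\le Cg,\qquad\sum_n\delta_n^2=m+1.\tag{7}$$

*Step 3: replacing one step.* Fix $n$ and freeze $\xi_i$ at arbitrary values for $i\ne n$. Let $P$ be the law of the path $(z_i)$ when $\xi_n=0$. Define $\Delta_0=0$ and

$$\Theta_i=-\delta_n^{-1}B_i^T\Sigma^{-1}B_n,\qquad\Delta_i=J_i\Delta_{i-1}+\gamma_i\big(\Theta_i+1_{\{i=n\}}\delta_n^{-1}I\big).$$

Then

$$\sum_i\|\Theta_i\|^2\le l_n/\delta_n^2\le1,\qquad\Delta_N=\sum_iB_i\Theta_i+B_n/\delta_n=0,$$

and $\|\Delta_i\|\le2g^{19/20}\sqrt N\le g^{2/5}$.

Now take $\xi_n=u/\delta_n$ with $|u|\le1$, and subtract $\Delta_iu$ from the $i$-th state. The endpoint is unchanged. The new path has density $\prod_i\varphi(\eta_i+a_i(u)/\sigma)/\varphi(\eta_i)$ with respect to $P$, where

$$a_i(u)=\Theta_iu-R_i(z_{i-1}+\Delta_{i-1}u)+R_i(z_{i-1}).$$

The $j$-th derivative in $u$ of the nonlinear part is at most $Cr^{2-j}g^{2j/5}\le Cg^{11/15}$. So Lemma 3.2 applies with $\epsilon_i=C(\|\Theta_i\|+g^{11/15})$, and $\sum\epsilon_i^2\le C$.

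Take for $\nu,\nu'$ the laws of $\delta_n\xi$ and $\delta_n\xi'$. Changing the law of the $n$-th noise then moves the terminal law by at most $C\delta_n^{p+1}$. By convexity, this remains true after averaging over the frozen values.

Change the $N$ noises one after another. By (7), the total distance is at most $C\sum\delta_n^{p+1}\le Cg^{(p-1)/2}$. **QED**

We now prove Theorem 2.2. The sequences $(x_{n_k})$ and $(x'_{n_k})$ are Markov chains. By (ii) and successive integration, the Hellinger affinity $1-H^2/2$ of their laws is at least $\prod_k(1-Cg_k^{p-1})$. They can therefore be made equal outside probability $C(\sum g_k^{p-1})^{1/2}$.

Fill in the blocks according to the conditional laws. By (i), outside a further event of probability $C\sum g_k^p$, the paths are within $2g_k^{1/3}$ of each other on every block $k$. Conclude with (6). **QED**

## 6 A Flow That Reads the Next Moment: Proof of Theorem 2.3

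Choose a smooth odd function $S$ with $S(u+\pi)=-S(u)$ and $S(u)=u$ on $[-1,1]$. Require also that $S'$ be nonincreasing on $[0,\pi]$, with a single, simple zero at $\pi/2$.

The state consists of a *clock* $w\in\mathbb R^2$ and *coins* $z^0,\dots,z^p\in\mathbb R$. The vector field is

$$\dot w^1=S(w^1)\big(2S'(w^2)-S'(w^1)\big),\qquad\dot w^2=-S(w^2)\big(2S'(w^1)+S'(w^2)\big),$$

$$\dot z^i=\Lambda\,S'(w^1)S'(w^2)\,S(z^i),$$

where $\Lambda$ is a large constant.

The clock noise is uniform on $[-1,1]^2$. The coin noise is independent of it and has density

$$2^{-p-1}(1+\theta u^0\cdots u^p)\quad\text{on }[-1,1]^{p+1}.$$

We compare $\theta=0$ with a small $\theta>0$. Every monomial of degree at most $p$ omits some $u^i$, so the moments up to order $p$ agree. In both cases each single coin is driven by i.i.d. uniform noise.

### 6.1 The Clock

**Lemma 6.1** *There are constants $c_0,C_0$, independent of $\Lambda$ and $\theta$, with the following property. Almost surely there are indices $a_1<b_1<a_2<b_2<\cdots$, determined by the clock, such that for large $k$*

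(i) *$S'(w_n^1)S'(w_n^2)$ is constant and equal to $\pm1$ for $a_k\le n<b_k$, with sign alternating in $k$;*

(ii) *$c_0\log a_k\le\tau_{b_k}-\tau_{a_k}\le C_0\log a_k$;*

(iii) *$\tau_{a_{k+1}}-\tau_{b_k}\le C_0$.*

**Proof** The function $I=S(w^1)S(w^2)$ satisfies

$$\dot I=-\big(S'(w^1)^2+S'(w^2)^2\big)I.$$

On the torus, $I^2$ is thus a Lyapounov function for the union of $\{I=0\}$ and the four equilibria where $S'(w^1)=S'(w^2)=0$. It takes only two values on this union. By Benaïm (1999, Propositions 4.4 and 6.4 and Theorem 5.7), the limit set is almost surely a connected subset of it.

The Jacobian at each of the four equilibria has positive trace. The noise is bounded and uniformly exciting, and $\gamma_{n+1}^2=o(\sum_{i>n}\gamma_i^2)$. Under these conditions, Theorem 9.1 of the same paper gives probability zero to convergence toward a linearly unstable equilibrium. So $I(w_n)\to0$ almost surely.

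Let $\kappa=\min(\alpha_0/3,1/(4K_1))$. By Azuma's inequality and the Borel–Cantelli lemma, for large $n$

$$\Big|\sum_{n<j\le n'}\gamma_jU_j\Big|\le n^{-\kappa}\quad\text{whenever }0\le\tau_{n'}-\tau_n\le2.\tag{8}$$

The clock therefore follows the ODE within $O(n^{-\kappa})$ over any bounded time. Where $|I|<1$, the function $|I|$ decays at rate at least $1$. For $1\le\tau_{n'}-\tau_n\le2$ this gives

$$|I(w_{n'})|\le e^{-1}|I(w_n)|+Cn^{-\kappa},$$

while $(n'/n)^\kappa\le e^{1/2}$ by (3). Hence $|I(w_n)|\le Cn^{-\kappa}$ eventually.

The grid $\{I=0\}$ consists of saddles at $\pi\mathbb Z^2$ and of heteroclinic orbits joining neighboring saddles. In the box of half-width $1/2$ around a saddle, the field is diagonal and linear, with rates $1$ and $-3$. There $S'(w^1)S'(w^2)=\pm1$, according to the parity of the saddle.

For small steps, the stable coordinate cannot leave $[-1/2,1/2]$. So the clock leaves a box along an outgoing edge, and enters the next box within bounded time. At entry, its new unstable coordinate is $O(n^{-\kappa})$, by the bound on $I$. Let $a_k$ be these successive entry indices, and $b_k$ the first exits that follow them. This gives (i) and (iii).

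Inside a box, the unstable coordinate obeys $y_j=(1+\gamma_j)y_{j-1}+\gamma_jU_j$. By (8), $|y_j|\le Ca_k^{-\kappa}e^{C(\tau_j-\tau_{a_k})}$, which gives the lower bound in (ii).

For the upper bound, consider the event that the clock stays in one box from $n$ to $n'$. Given the other noises, it confines the unstable component of $U_{n+1}$ to an interval of length

$$\gamma_{n+1}^{-1}\prod_{j=n+2}^{n'}(1+\gamma_j)^{-1}\le Cn\,e^{-(\tau_{n'}-\tau_n)/2}.\tag{9}$$

This is $O(n^{-2})$ once $\tau_{n'}-\tau_n\ge6\log n$. The Borel–Cantelli lemma shows that the $b_k$ are finite and completes (ii). **QED**

### 6.2 The Coins

From now on we condition on the clock and take $k$ large. Fix

$$\Lambda\ge\max\{2K_1+4,\ 4(3+K_1C_0)/c_0\}.$$

Let $d_k$ be the first index with $\tau_{d_k}\ge(\tau_{a_k}+\tau_{b_k})/2$, and put $g_k=\gamma_{b_k}$.

Call the intervals $\pi j+[-1/2,1/2]$ *cells*. During $[a_k,b_k)$ the cells are alternately attracting and repelling. The roles are exchanged when $k$ increases by one. Since $\Lambda\ge4$, a coin cannot leave a cell while it is attracting. Between cells, it moves toward the adjacent attracting one at speed at least $1$.

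Consider a cell that attracts during $[a_k,b_k)$. While a coin is in this cell, its displacement from the center obeys

$$y_n=(1+\gamma_n\Lambda_n)y_{n-1}+\gamma_nU_n\qquad(d_k<n\le d_{k+1}).\tag{10}$$

Here $\Lambda_n\in[-\Lambda,\Lambda]$ depends only on the clock. It equals $-\Lambda$ for $n\le b_k$, and $\Lambda$ for $n>a_{k+1}$.

Let $\Pi_n$ solve the homogeneous recursion with $\Pi_{b_k}=1$, and put

$$q_n=\gamma_n/\Pi_n,\qquad Z_k^i=\sum_{d_k<n\le d_{k+1}}q_nU_n^i .$$

We have $\Pi_n\ge c\,e^{\Lambda|\tau_n-\tau_{b_k}|/2}$, and $\Pi_n\le C$ when $|\tau_n-\tau_{b_k}|\le C_0+1$. With (3), this yields

$$q_n\le Cg_k,\qquad\sum_nq_n^2\asymp g_k,\qquad q_n\ge cg_k\ \text{ for at least }c/g_k\text{ indices}.\tag{11}$$

All these constants are deterministic and independent of $\theta$.

**Lemma 6.2** *Almost surely, for large $k$, coin $i$ lies at index $d_k$ in an attracting cell, with center $\pi j_k^i$. Moreover*

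$$j_{k+1}^i-j_k^i=\operatorname{sign}Z_k^i,\qquad z_{b_k}^i-\pi j_k^i\to0.$$

**Proof** The first assertion can fail only if the coin stays in a repelling cell from $a_k$ for a time at least $\frac{c_0}2\log a_k-4$. As in (9), this has probability at most $Ca_k^{1-\Lambda c_0/4}$, which is summable.

The solution of (10) is

$$y_n=\Pi_n\Big(y_{d_k}/\Pi_{d_k}+\sum_{d_k<j\le n}q_jU_j^i\Big).$$

By (2), (11) and Azuma's inequality, the bracket tends to zero almost surely as $k\to\infty$, uniformly in $n$. So $y_n=o(1)$ on $[b_k,a_{k+1}]$, and the coin stays in its cell until $a_{k+1}$.

The cell then becomes repelling, and by index $d_{k+1}$ the coin is in a neighboring cell. Once the solution of (10) has left $[-1/2,1/2]$, it keeps its sign. The direction of the move is therefore the sign of $y_{d_k}/\Pi_{d_k}+Z_k^i$.

Finally, $q_{b_k}=g_k$, and $g_k\ge c\,a_k^{-1-K_1C_0}$ by (3). Hence

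$$P(|Z_k^i|\le1/\Pi_{d_k})\le\frac1{g_k\Pi_{d_k}}\le Ca_k^{1+K_1C_0-\Lambda c_0/4}\le Ca_k^{-2}.$$

Apply the Borel–Cantelli lemma. **QED**

Given the clock, the variables $\chi_k=\prod_{i=0}^p\operatorname{sign}Z_k^i$ are independent. Their means are computed as in the Fourier analysis of linearity tests (see O'Donnell, 2014).

**Lemma 6.3** *If $\theta=0$, then $E\chi_k=0$. For a sufficiently small deterministic $\theta>0$, $E\chi_k\ge c\,g_k^{(p-1)/2}$ for large $k$.*

**Proof** Write $g=g_k$ and $Z=\sum q_nU_n$, with the $U_n$ i.i.d. uniform on $[-1,1]$. For a set $J$ of indices, let $f_J=E[\operatorname{sign}(Z)\prod_{n\in J}U_n]$. Expanding the product of the noise densities gives

$$E\chi_k=\sum_{J\ne\emptyset}\theta^{|J|}f_J^{\,p+1}.$$

Bessel's inequality gives $\sum f_J^2\le1$.

Let $Z_{(n)}=Z-q_nU_n$. The average of $U_n\operatorname{sign}Z$ over $U_n$ is $\frac12(1-Z_{(n)}^2/q_n^2)^+$. Consequently, for $n\in J$,

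$$|f_J|\le f_{\{n\}}=\tfrac12E\big(1-Z_{(n)}^2/q_n^2\big)^+.$$

The variable $Z_{(n)}$ has a symmetric log-concave density with variance of order $g$. Such a density is at most $Cg^{-1/2}$ everywhere, and at least $cg^{-1/2}$ on $[-c\sqrt g,c\sqrt g]$ (Lovász and Vempala, 2007, Section 5). So $f_{\{n\}}\asymp q_n/\sqrt g$.

By (11), the singletons contribute at least $c\theta g^{(p-1)/2}$. The other sets contribute at most $\theta^2\max_J|f_J|^{p-1}\le C\theta^2g^{(p-1)/2}$ in absolute value. **QED**

### 6.3 The Separating Event

Let $\bar a_1=2$, and let $\bar a_{k+1}$ be the first index with $\tau_{\bar a_{k+1}}\ge\tau_{\bar a_k}+2C_0\log\bar a_k$. The weights $\omega_k=\gamma_{\bar a_k}^{(p-1)/2}$ are deterministic and nonincreasing. Moreover

$$\sum_{\bar a_k<n\le\bar a_{k+1}}\frac{\gamma_n^p}{\log n}\le C\omega_k^2,$$

so that $\sum\omega_k^2=\infty$.

By Lemma 6.1 and induction, $b_k\le\bar a_{k+k_0}$ for some $k_0$ depending on the clock. For $\theta>0$, Lemma 6.3 therefore gives $E\chi_k\ge c\,\omega_{k+k_0}$. By Kolmogorov's strong law, the property

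$$\frac{\sum_{k\le l}\omega_k\chi_k}{\sum_{k\le l}\omega_k^2}\longrightarrow0\tag{12}$$

holds almost surely when $\theta=0$, and fails almost surely when $\theta>0$. Since $\omega_k$ is bounded and monotone, (12) is unaffected by inserting or deleting finitely many $\chi_k$.

It remains to express (12) as an asymptotic event. Consider the cubes $\pi j+[-1/2,1/2]^{p+1}$, where $j\in\mathbb Z^{p+1}$ has all its coordinates of the same parity. The *itinerary* of a path is the list of cubes visited by its coins, with consecutive repetitions removed.

Call a path *clean* if its itinerary is infinite and all but finitely many entries include a visit within $1/4$ of the center. Two clean asymptotic paths have the same itinerary up to initial segments. Indeed, at every late index at which either is within $1/4$ of a center, both lie in that cube, and these indices record all late entries of both itineraries.

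By Lemma 6.2 and its proof, our paths are almost surely clean, with eventual itinerary $(j_k)$, and $\chi_k=\prod_i(j_{k+1}^i-j_k^i)$ for large $k$. Use this formula to define (12) for any clean path.

Let $B_0$ and $B_1$ be the Borel sets of clean paths for which (12) holds and fails, respectively. Their saturations under the asymptotic relation are disjoint analytic sets. Starting from the saturation of $B_0$, alternately apply Lusin's separation theorem against the saturation of $B_1$, and saturate. The union of the resulting increasing sequence is an asymptotic event $A$ that contains $B_0$ and misses $B_1$. This proves Theorem 2.3. **QED**

## 7 Nonconvergence to Volume Expanding Sets

Corollary 2.4 makes arguments that need a density available for discrete noise. As an illustration, we obtain an analogue of the positivity of entropy production (Ruelle, 1996).

**Proposition 7.1** *Under the assumptions of Theorem 2.1, almost surely on the event that $x$ is bounded, every limit point $\mu$ of $\tau_n^{-1}\sum_{i\le n}\gamma_i\delta_{x_i}$ satisfies $\int\operatorname{div}F\,d\mu\le0$.*

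**Proof** The assertion defines an asymptotic event, so it suffices to treat the reference chain. Its transition density with step $\gamma$, integrated over the starting point, is

$$\int\rho(y-\gamma v,v)\,dv=1-\gamma\operatorname{div}F(y)+O(\gamma^2).$$

By induction, the measure

$$B\mapsto E\Big[\exp\Big(\sum_{i\le n}\gamma_i\operatorname{div}F(z_i)\Big);\ z_n\in B\Big]$$

has density at most a constant times $\exp(C\sum_{i\le n}\gamma_i^2)=e^{o(\tau_n)}$.

Fix a ball $B$ and $\delta>0$. The probability that $z_n\in B$ and $\sum_{i\le n}\gamma_i\operatorname{div}F(z_i)>\delta\tau_n$ is then at most $e^{-\delta\tau_n+o(\tau_n)}$. Apply the Borel–Cantelli lemma along the first indices with $\tau_n\ge1,2,\dots$ **QED**

These limit measures are invariant under the flow (Benaïm, 1999, Proposition 10.3). Hence the algorithm has probability zero of converging to a compact invariant set on which every invariant measure has positive mean divergence. No invariant manifold or splitting is required.

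## References

Bakhtin, Y. (2011). Noisy heteroclinic networks. *Probability Theory and Related Fields*, 150:1–42.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités*, 33:1–68.

Benaïm, M. (2016). On strict convergence of stochastic gradients. arXiv:1610.03278.

Bismut, J.-M. (1984). *Large Deviations and the Malliavin Calculus.* Birkhäuser.

Feng, Y., Gao, T., Li, L., Liu, J.-G., and Lu, Y. (2020). Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. *Communications in Mathematical Sciences*, 18:163–188.

Fontaine, X., De Bortoli, V., and Durmus, A. (2021). Convergence rates and approximation results for SGD and its continuous-time counterpart. *Conference on Learning Theory.* arXiv:2004.04193.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

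Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224.

Keslin, J. and Wu, W. B. (2026). Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567.

Konakov, V., Kucher, D., and Mammen, E. (2026). Strong invariance principles for diffusions, Markov chains and their perturbations. arXiv:2606.11142.

Konakov, V. and Mammen, E. (2023). Local limit theorems and strong approximations for Robbins–Monro procedures. arXiv:2304.10673.

Konakov, V., Mammen, E., and Woerner, J. (2014). Statistical convergence of Markov experiments to diffusion limits. *Bernoulli*, 20:623–644.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

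Ruelle, D. (1996). Positivity of entropy production in nonequilibrium statistical mechanics. *Journal of Statistical Physics*, 85:1–23.

Tao, T. and Vu, V. (2011). Random matrices: universality of local eigenvalue statistics. *Acta Mathematica*, 206:127–204.
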